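# A Limit Law for Multi-Step Jarratt-like Schemes with Divergent Substeps on Complex Polynomials with Simple Roots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which root the $m$-step Jarratt-like scheme of Ahmad et al. finds from a poor starting point when $m$ is large. Let $H$ be a complex polynomial of degree $d\ge2$ with simple roots. The starting points whose substeps tend to infinity form a nonempty open set $E$. We prove that, as $m\to\infty$, the basin of each root $\gamma$ occupies the same limiting fraction $p_\gamma$ of every measurable subset of $E$ of finite positive area, and that these fractions add up to one. For almost every fixed starting point in $E$, the values of $m$ for which the scheme converges to $\gamma$ have density $p_\gamma$. The numbers $p_\gamma$ satisfy the sharp bounds $1/(2d-2)\le p_\gamma\le1/2$. For a cubic, $p_\gamma=1/4+\alpha_\gamma/(4\pi)$, where $\alpha_\gamma$ is the angle at $\gamma$ of the triangle of roots. We also prove that the Hausdorff dimension of the common boundary of the basins tends to two.

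**Keywords:** multi-step scheme; Jarratt-like scheme; basin of attraction; polynomial vector field; Hausdorff dimension

**MSC:** 65H04; 37F10; 37F35

## 1. Introduction

Let $H$ be a complex polynomial of degree $d\ge 2$ with simple roots, and consider the equation

$$H(x)=0. \tag{1}$$

Ahmad et al. [1] proposed a Jarratt-like scheme with an arbitrary number $m\ge3$ of steps. For Equation (1), it reads

$$\begin{cases}
y_1=x_n-\dfrac{H(x_n)}{H'(x_n)},\quad z_2=\dfrac{H(y_1)}{H'(x_n)},\quad y_2=y_1-3z_2,\quad M=\dfrac{H'(y_2)}{H'(x_n)},\\[3mm]
y_3=y_1-\left(\dfrac74-\dfrac M2-\dfrac{M^2}4\right)z_2,\\[3mm]
y_{k+1}=y_k-\dfrac{2-M}{H'(x_n)}H(y_k),\quad k=3,\dots,m-1,\\[3mm]
x_{n+1}=y_m.
\end{cases}\tag{2}$$

Argyros et al. [2] studied its local convergence in Banach spaces. Their convergence radius is a minimum of $m$ numbers, one for each substep, and their analysis does not cover starting points outside that ball. Since the user is free to choose $m$, it is natural to ask what happens to such points as more steps are taken.

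As an illustration, let $H(x)=x^2-1$ and $0<|x_0|\le1/3$. Newton's method converges to the nearer root whenever there is one. In scheme (2), the substeps $y_k$ tend to infinity (see Example 1), so $x_1$ is enormous when $m$ is large. Does the scheme recover, and if so, which root does it find?

We answer this question for every polynomial with simple roots and degree at least two, on the set $E$ of starting points whose substeps tend to infinity. Choose $x_0$ uniformly in any disc contained in $E$. As $m\to\infty$, the scheme converges with probability tending to one, and the root that it finds has a limiting distribution independent of the disc. We compute this distribution for all cubics and all polynomials with real simple roots. We also show that the basin boundary has Hausdorff dimension at least $2-O((\ln\ln m)/m)$.

Basins have mostly been studied for one method, or one family of fixed degree, at a time [3–6]. The closest quantitative work known to us is that of Hubbard, Schleicher and Sutherland [7], who bound from below the width near infinity of each basin of Newton's method. Damping Newton's method leads to the flow $\dot y=-H(y)/H'(y)$ [8]. We know of no earlier limit law for basins as the number of substeps grows. This limit turns out to be governed by different flows, namely $\dot y=-e^{i\varphi}H(y)$.

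Several of our tools come from complex dynamics. Lemma 2 belongs to the theory of polynomial vector fields of Douady, Estrada and Sentenac [9] (see also [10]), and we include a proof for completeness. Comparing nearly parabolic maps with such fields is an established technique [11]. Lemma 5 is the usual Böttcher construction [12] with a parameter. The idea of obtaining dimension close to two from a planar lattice of inverse branches is taken from Shishikura [13].

Section 2 contains the results and proofs, Section 3 the examples, and Section 4 the conclusions.

## 2. Analysis

The following conditions (C) are assumed throughout.

(C₁) $H$ is a complex polynomial of degree $d\ge2$ whose roots are simple.

(C₂) $H$ is monic.

Condition (C₂) is only a normalization, since scheme (2) does not change when $H$ is multiplied by a nonzero constant. Set $\nu=d-1$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

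Regard the quantities in (2) as rational functions of $x=x_n$, and put $\Phi_m(x)=y_m$ and $b(x)=(2-M)/H'(x)$. Then

$$\Phi_{m+1}(x)=\Phi_m(x)-b(x)H(\Phi_m(x)),\qquad m\ge3. \tag{3}$$

Let $\Phi_m^n$ denote the $n$th iterate of $\Phi_m$. The basin of a root $\gamma$ and the escape set are

$$A_m(\gamma)=\{x:\lim_{n\to\infty}\Phi_m^n(x)=\gamma\},\qquad E=\{x\in\mathbb C:H'(x)\ne0,\ \lim_{m\to\infty}\Phi_m(x)=\infty\}.$$

The first lemma collects everything that we use about the coefficients of scheme (2).

**Lemma 1.** *The following assertions hold.*

(a) *For each root $\gamma$, we have $b(\gamma)=1/H'(\gamma)$, and there is $r>0$ such that $|\Phi_m(x)-\gamma|\le|x-\gamma|/2$ for all $m\ge3$ and $|x-\gamma|\le r$.*

(b) *There are $\beta>0$ and $\lambda_m\in(0,1)$ such that, for fixed $m$ and $x\to\infty$,*
$$b(x)=\beta x^{-\nu}(1+O(1/x)),\qquad \Phi_m(x)=\lambda_mx+O(1).$$
*Moreover, $\nu\beta m\lambda_m^\nu\to1$ as $m\to\infty$.*

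(c) *Each zero of $H'$ is a pole of every $\Phi_m$ and has a punctured neighborhood contained in $E$.*

**Proof.** (a) Both $y_1-\gamma$ and $z_2$ are $O((x-\gamma)^2)$. Hence $M(\gamma)=1$ and $\Phi_3(x)-\gamma=O((x-\gamma)^2)$. The function $1-b(x)H(y)/(y-\gamma)$ extends continuously to $(\gamma,\gamma)$ and vanishes there, so its modulus is at most one nearby. Induction in (3) gives the claim.

(b) Let $\eta=1-1/d$ and $\kappa=\eta^\nu/d\in(0,1/4]$. As $x\to\infty$, we have $y_1/x\to\eta$, $z_2/x\to\eta\kappa$ and $M\to\mu:=(\eta(1-3\kappa))^\nu\in(0,1)$. Therefore

$$\beta=\frac{2-\mu}{d},\qquad \lambda_3=\eta\left[1-\kappa\left(\frac74-\frac\mu2-\frac{\mu^2}4\right)\right]\in(0,\eta),\qquad\lambda_{m+1}=\lambda_m(1-\beta\lambda_m^\nu).$$

Since $\beta\lambda_3^\nu<2\kappa\le1/2$, the sequence $\lambda_m$ is positive and decreases to zero. It follows that $\lambda_{m+1}^{-\nu}-\lambda_m^{-\nu}\to\nu\beta$, which gives the last assertion.

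(c) Let $x$ tend to a zero of $H'$, and put $\varepsilon=|H'(x)|$. By (C₁), $H(x)$ has a nonzero limit, so $|y_1|\asymp\varepsilon^{-1}$ and $|z_2|\asymp|y_2|\asymp\varepsilon^{-d-1}$. Thus $M$, $b$ and $\Phi_3$ tend to infinity. Finally, $|y-bH(y)|\ge|H(y)|-|y|\ge2|y|$ whenever $|b|\ge1$ and $|y|$ is large. □

By (b) and (c), an orbit that meets a zero of $H'$ stays at $\infty$ afterwards. So $A_m(\gamma)$ is exactly the set of starting points for which scheme (2) is well defined and converges to $\gamma$. We set

$$\ell_m=\ln(1/\lambda_m),\qquad\text{so that}\qquad \ell_m\sim(\ln m)/\nu .$$

Next, we introduce the limiting objects. For $\theta\in\mathbb R/2\pi\mathbb Z$, consider the differential equation, in real time,

$$\dot y=-e^{-i\nu\theta}H(y). \tag{4}$$

Since $d\ge2$, the function

$$\tau(y)=\int_y^\infty\frac{d\zeta}{H(\zeta)}=\frac{1+O(1/y)}{\nu y^\nu}$$

is holomorphic near $\infty$. Hence $\nu\tau=v^{-\nu}$ for a conformal map $v(y)=y+O(1)$ defined near $\infty$. Along solutions of (4), $\tau(y)$ has the constant velocity $e^{-i\nu\theta}$. In particular, a solution that tends to $\infty$ in either time direction does so in finite time. Also,

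$$s_\theta(t)=v^{-1}\big(e^{i\theta}(\nu t)^{-1/\nu}\big)$$

solves (4) for small $t>0$. We continue it to its maximal interval $(0,t_\theta)$ and call it a *separatrix*. Up to a time shift, the solutions of (4) that come from $\infty$ are exactly the $\nu$ separatrices $s_{\theta+2\pi j/\nu}$, $0\le j<\nu$.

**Definition 1.** *A direction $\theta$ is exceptional if $e^{i\nu\theta}\sum_{\gamma\in I}1/H'(\gamma)$ is nonzero and purely imaginary for some set $I$ of roots. Let $\Theta_\gamma$ be the set of nonexceptional $\theta$ for which $t_\theta=\infty$ and $s_\theta(t)\to\gamma$ as $t\to\infty$. Define*

$$p_\gamma=\frac{\operatorname{length}(\Theta_\gamma)}{2\pi}.$$

There are finitely many exceptional directions. For any other $\theta$, each root $\gamma$ is a sink or a source of (4), according as $\operatorname{Re}(e^{-i\nu\theta}H'(\gamma))$ is positive or negative.

**Lemma 2.** *If $\theta$ is not exceptional, then each of the $\nu$ separatrices of (4) tends to a sink, and each sink attracts at least one of them. The sets $\Theta_\gamma$ are open, and $\sum_\gamma p_\gamma=1$.*

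**Proof.** A periodic orbit, or an orbit from $\infty$ to $\infty$, forms a Jordan curve on the sphere traversed in a finite time $T>0$. The form $dy/H(y)$ is holomorphic at $\infty$, so the residue theorem gives

$$-e^{-i\nu\theta}T=\oint\frac{dy}{H(y)}=\pm2\pi i\sum_{\gamma\in I}\frac1{H'(\gamma)}$$

for some $I$. Thus there are no such orbits when $\theta$ is not exceptional.

After multiplication by $e^{-|y|^2}$, the field extends smoothly to the sphere and vanishes only at the roots and at $\infty$. By the Poincaré–Bendixson theorem [14], each limit set is an equilibrium, a periodic orbit, or a union of equilibria and orbits joining them. A limit set that contains a sink or a source reduces to that point. Hence every nonconstant orbit tends forward to a sink or to $\infty$, and backward to a source or to $\infty$. A separatrix cannot return to $\infty$, so it tends to a sink.

Suppose that a sink $\gamma$ attracts no separatrix, and let $\Delta$ be a small closed disc centered at $\gamma$. Every orbit through $\partial\Delta$ then tends backward to a source. Tending backward to a given source is an open condition, so by connectedness all these orbits have the same source $\gamma'$. Every point of $\Delta\setminus\{\gamma\}$ lies on one of them. Thus the time $-t$ map is holomorphic near $\Delta$ for all $t>0$. For large $t$, it sends $\partial\Delta$ into a small disc about $\gamma'$ that omits $\gamma$. By the maximum principle, it sends all of $\Delta$ there. This is impossible, since it fixes $\gamma$.

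Openness follows from continuous dependence on $\theta$, because a small disc about a sink remains attracted to it for nearby $\theta$. The sets $\Theta_\gamma$ are disjoint and cover all but finitely many directions, so $\sum_\gamma p_\gamma=1$. □

We now estimate $\Phi_m$ far from the roots, uniformly in $m$.

**Lemma 3.** *There are $R,C>0$ such that, for all $m\ge3$ and $\lambda_m|x|\ge R$,*

$$|\Phi_m(x)-\lambda_mx|\le C,\qquad|\tau(\Phi_m(x))-mb(x)|\le C|b(x)|\ln m. \tag{5}$$

*Moreover, if $\lambda_m\le1/2$ and $|w|\ge R+2C$, then*

$$|\Phi_m^n(\lambda_m^{-n}w)-w|\le2C\qquad\text{for all }n\ge0. \tag{6}$$

**Proof.** Choose $R_1$ so large that $\tau$ is defined, $1/2\le|\nu y^\nu\tau(y)|\le2$ and $|H(y)|\le2|y|^d$ for $|y|\ge R_1/2$. Let $|y|\ge R_1$ and $b\ne0$, and suppose that $\sigma=\tau(y)/b$ satisfies $|\sigma|\ge8$. Then $|b||y|^\nu\le2/|\sigma|$, so $y^+=y-bH(y)$ satisfies $|y^+-y|\le|y|/2$. Since $\tau'=-1/H$ and $\tau''(y)=O(|y|^{-d-1})$, Taylor's formula gives

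$$|\tau(y^+)/b-\sigma-1|\le C_1/|\sigma|, \tag{7}$$

where $C_1$ depends only on $H$.

Put $\sigma_k=\tau(\Phi_k(x))/b(x)$. For fixed $k$, this tends to $1/(\nu\beta\lambda_k^\nu)$ as $x\to\infty$. By Lemma 1(b), we can fix $k_0\ge\max\{16,4C_1\}$ such that

$$|\Phi_k(x)|\ge R_1,\qquad|\sigma_k-k|\le k/2 \tag{8}$$

hold for $k=k_0$ and all large $x$. The same lemma gives $m|b(x)|\asymp(\lambda_m|x|)^{-\nu}$ for large $x$, uniformly in $m$.

Let $\lambda_m|x|\ge R$, and suppose that (8) holds for some $k$ with $k_0\le k<m$. By (7),

$$|\sigma_{k+1}-\sigma_k-1|\le2C_1/k\le1/2, \tag{9}$$

so the second inequality in (8) persists. Also, $|\Phi_{k+1}(x)|\ge R_1/2$ and $|\tau(\Phi_{k+1}(x))|\le2m|b(x)|=O(R^{-\nu})$. For large $R$, these force $|\Phi_{k+1}(x)|\ge R_1$. Hence (8) holds for $k_0\le k\le m$.

For $m\ge k_0$, summing (9) proves the second estimate in (5). Furthermore, $|\sigma_m|\asymp m$ gives $|\Phi_m(x)|\asymp\lambda_m|x|$. The function $\Phi_m(x)-\lambda_mx$ is holomorphic on $|x|\ge R/\lambda_m$, including at $\infty$, and is $O(R)$ on the boundary circle. The maximum principle proves the first estimate. The finitely many $m<k_0$ are covered by Lemma 1(b), after enlarging $R$ and $C$.

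For (6), put $e_j=\Phi_m^j(\lambda_m^{-n}w)-\lambda_m^{j-n}w$, so that $e_0=0$. If $j<n$ and $|e_j|\le2C$, then (5) applies to the $j$th iterate and yields $|e_{j+1}|\le\lambda_m|e_j|+C\le2C$. □

The next lemma shows that the substeps taken from a distant point follow a separatrix.

**Lemma 4.** *Let $u_j\to\infty$ with $u_j/|u_j|\to e^{i\theta}$. Put $h_j=|b(u_j)|$, and let $m_j\ge3$ be integers.*

(a) *If $m_jh_j\to t\in(0,t_\theta)$, then $\Phi_{m_j}(u_j)\to s_\theta(t)$.*

(b) *If $m_jh_j\to\infty$ and $\theta\in\Theta_\gamma$, then $\Phi_{m_j}(u_j)\to\gamma$.*

**Proof.** By Lemma 1(b), $h_j\to0$ and $b(u_j)/h_j\to e^{-i\nu\theta}$.

(a) The same lemma gives $\lambda_{m_j}u_j\to\zeta:=e^{i\theta}(\nu t)^{-1/\nu}$. Suppose first that $t\le\delta$, where $\delta>0$ is a small constant, so that $|\zeta|$ is large. By (5), the sequence $\Phi_{m_j}(u_j)$ is bounded, and each accumulation point $y$ satisfies $|y-\zeta|\le C$ and $\tau(y)=te^{-i\nu\theta}$. Thus $v(y)^\nu=\zeta^\nu$ and $v(y)=\zeta+O(1)$. For small $\delta$, this forces $v(y)=\zeta$, that is, $y=s_\theta(t)$.

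Now let $t>\delta$ and $k_j=\lfloor\delta/h_j\rfloor$. We have just shown that $\Phi_{k_j}(u_j)\to s_\theta(\delta)$. By (3), the remaining substeps are Euler steps of length $h_j$ for the field $-(b(u_j)/h_j)H$, with total time tending to $t-\delta$. These fields are uniformly Lipschitz and converge uniformly to the field in (4) on a compact neighborhood of $s_\theta([\delta,t])$. The convergence of Euler's method gives (a).

(b) Since $\gamma$ is a sink, there is $c>0$ such that, for small $\varepsilon>0$ and large $j$, the quantity $q=b(u_j)H(y)/(y-\gamma)$ satisfies $\operatorname{Re}q\ge ch_j$ and $|q|\le h_j/c$ on $|y-\gamma|\le\varepsilon$. Hence $|1-q|\le1$ for large $j$, and the substeps cannot leave this disc. Choose $t$ with $|s_\theta(t)-\gamma|<\varepsilon$. By (a), the substep with index $\lfloor t/h_j\rfloor\le m_j$ lies in the disc for large $j$. Therefore $\Phi_{m_j}(u_j)$ lies there too. □

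We can now identify the root found from most distant points.

**Proposition 1.** *For each compact set $K\subset\Theta_\gamma$, there is $T>0$, independent of $m$, such that*

$$|z|\ge1,\quad\arg z\in K,\quad\operatorname{dist}(\ln|z|,\ell_m\mathbb Z)\ge T\quad\Longrightarrow\quad z\in A_m(\gamma).$$

**Proof.** Otherwise, there are $m_j$ and $z_j\notin A_{m_j}(\gamma)$ with $|z_j|\ge1$, $\arg z_j\to\theta\in K$ and $\operatorname{dist}(\ln|z_j|,\ell_{m_j}\mathbb Z)\to\infty$. In particular, $m_j\to\infty$. Put

$$n_j=\lfloor\ln|z_j|/\ell_{m_j}\rfloor,\qquad w_j=\lambda_{m_j}^{n_j}z_j.$$

Then $w_j\to\infty$, $\lambda_{m_j}w_j\to0$ and $\arg w_j=\arg z_j$. By (6), $u_j:=\Phi_{m_j}^{n_j}(z_j)=w_j+O(1)$. Hence $\arg u_j\to\theta$ and $m_j|b(u_j)|\asymp|\lambda_{m_j}u_j|^{-\nu}\to\infty$. Lemma 4(b) gives $\Phi_{m_j}(u_j)\to\gamma$. By Lemma 1(a), $z_j\in A_{m_j}(\gamma)$ for large $j$, a contradiction. □

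It remains to describe where the first iteration sends the points of $E$.

**Lemma 5.** *The set $E$ is open and nonempty. Each of its points is the center of a disc $D\subset E$ on which, for all large $m$,*

$$\Phi_m=e^{\psi_m},\qquad\psi_m=d^mg+a+O(2^{-m})\quad\text{uniformly}. \tag{10}$$

*Here $\psi_m$, $g$ and $a$ are holomorphic, $a$ is bounded, $\operatorname{Re}g>0$, and $g$ is nonconstant.*

**Proof.** By Lemma 1(c), $E\neq\emptyset$. Let $\Omega$ be the plane with the finitely many zeros of $H'$ and $b$ removed. By (3), $E\subset\Omega$. For $x$ in a closed disc in $\Omega$, there is a common $\varrho$ such that $|y|\ge\varrho$ implies

$$|y-b(x)H(y)|\ge2|y|,\qquad y-b(x)H(y)=-b(x)y^d(1+\epsilon(x,y)),$$

where $|\epsilon|\le1/2$ and $\epsilon=O(1/|y|)$. Thus $E$ is open, and $\Phi_m(x)$ is bounded in $m$ for $x\in\Omega\setminus E$.

On a small disc $D$ about a point of $E$, we have $|\Phi_{m_0}|>\varrho$ for some $m_0$. Choose holomorphic branches $\psi_{m_0}=\log\Phi_{m_0}$ and $a=-\nu^{-1}\log(-b)$. Using the principal logarithm, define

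$$\psi_{m+1}-a=d(\psi_m-a)+\log(1+\epsilon(x,\Phi_m(x))).$$

Then $e^{\psi_m}=\Phi_m$, and the last term is $O(2^{-m})$. Hence $g=\lim d^{-m}(\psi_m-a)$ exists uniformly and satisfies (10). Since $\operatorname{Re}\psi_m\to+\infty$, we have $\operatorname{Re}g>0$.

The difference $\ln^+|\Phi_{m+1}|-d\ln^+|\Phi_m|$ is locally bounded on $\Omega$, uniformly in $m$. Therefore

$$G=\lim_{m\to\infty} d^{-m}\ln^+|\Phi_m|$$

exists and is continuous on $\Omega$. It vanishes off $E$, and it is positive and harmonic on $E$, where it equals $\operatorname{Re}g$ locally. If $g$ were constant, then $G$ would be a positive constant on a component of $E$. That component would be open and closed in the connected set $\Omega$, hence equal to $\Omega$. This is impossible, because the roots lie in $\Omega\setminus E$. □

We are ready for the main result.

**Theorem 1.** *Suppose that conditions (C) hold, and let $\gamma$ be a root of $H$.*

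(i) *For every measurable set $S\subset E$ of finite area,*
$$\lim_{m\to\infty}\operatorname{area}(S\cap A_m(\gamma))=p_\gamma\operatorname{area}(S).$$

(ii) *For almost every $x_0\in E$,*
$$\lim_{N\to\infty}\frac1N\#\{3\le m\le N:x_0\in A_m(\gamma)\}=p_\gamma.$$

*In particular, the area of the part of $S$ from which scheme (2) fails to converge to a root tends to zero.*

**Proof.** The basins are disjoint and $\sum_\gamma p_\gamma=1$. So it suffices to show, for every root, that the lower limits in (i) and (ii) are at least the stated values.

Apart from a countable set, $E$ is covered by countably many discs $D$ as in Lemma 5 on which $g$ is injective. It suffices to work in one such disc. For (i), this reduction uses a countable partition of $S$ and dominated convergence.

Fix $\varepsilon\in(0,1/2)$ and a finite union $K'$ of closed arcs in $\Theta_\gamma$ whose length is at least $2\pi(p_\gamma-\varepsilon)$. Let $K\subset\Theta_\gamma$ be a compact neighborhood of $K'$. Define

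$$\vartheta_m(x)=d^m\operatorname{Im}g(x)+\operatorname{Im}a(x)\pmod{2\pi},\qquad\xi_m(x)=\frac{d^m}{\ell_m}\operatorname{Re}g(x)\pmod1.$$

Since $\varepsilon\ell_m\to\infty$, Equation (10) and Proposition 1, applied to $z=\Phi_m(x)$, show that for all large $m$ and all $x\in D$,

$$\vartheta_m(x)\in K'\quad\text{and}\quad\operatorname{dist}(\xi_m(x),\mathbb Z)\ge\varepsilon\quad\Longrightarrow\quad x\in A_m(\gamma). \tag{11}$$

(i) Let $S\subset D$ have positive area. For integers $(j,k)\ne(0,0)$, consider the area integral

$$\int_S e^{ij\vartheta_m(x)+2\pi ik\xi_m(x)}\,dA(x).$$

After the substitution $w=g(x)$, it is the Fourier transform of a fixed integrable function at the frequency $(2\pi kd^m/\ell_m,\,jd^m)$. This frequency tends to infinity, so the integral tends to zero by the Riemann–Lebesgue lemma. Thus, for $x$ uniform in $S$, the distribution of $(\vartheta_m,\xi_m)$ tends to the uniform distribution on the torus. By (11),

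$$\liminf_{m\to\infty}\operatorname{area}(S\cap A_m(\gamma))\ge(p_\gamma-\varepsilon)(1-2\varepsilon)\operatorname{area}(S).$$

Now let $\varepsilon\to0$.

(ii) We use the metric theorem of Weyl and Koksma ([15], Chapter 1, Section 4): if real numbers $c_m$ satisfy $c_{m+1}-c_m\ge1$ for all large $m$, then $(c_mt)$ is uniformly distributed modulo one for almost every real $t$.

Apply it with $c_m=d^m/(2\pi)$ and with $c_m=d^m/\ell_m$. Since $g$ is a diffeomorphism onto its image, each of the sequences $\vartheta_m(x_0)$ and $\xi_m(x_0)$ is uniformly distributed for almost every $x_0\in D$. For such $x_0$, the first condition in (11) holds on a set of $m$ of density at least $p_\gamma-\varepsilon$, and the second fails on a set of density $2\varepsilon$. The lower limit in (ii) is therefore at least $p_\gamma-3\varepsilon$. Let $\varepsilon\to0$. □

**Remark 1.** The recovery is slow. For $x_0\in E$, we have $\ln|x_1|\sim G(x_0)d^m$. By (6), the iterates $x_1,x_2,\dots$ then stay outside any given bounded set for at least $(1-o(1))\,\nu G(x_0)d^m/\ln m$ iterations.

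Next, we evaluate the limiting fractions.

**Theorem 2.** *Suppose that conditions (C) hold.*

(i) *Every root satisfies $\dfrac1{2(d-1)}\le p_\gamma\le\dfrac12$.*

(ii) *If $d=3$ and $\alpha_\gamma\in[0,\pi]$ is the angle at $\gamma$ of the possibly degenerate triangle of roots, then*
$$p_\gamma=\frac14+\frac{\alpha_\gamma}{4\pi}.$$

(iii) *If all roots are real, then $p_\gamma=1/(2d-2)$ for the smallest and largest roots, and $p_\gamma=1/(d-1)$ for every other root.*

**Proof.** For nonexceptional $\theta$, let $N_\gamma(\theta)$ be the number of separatrices of (4) that tend to $\gamma$. Then

$$p_\gamma=\frac1{2\pi\nu}\int_0^{2\pi}N_\gamma(\theta)\,d\theta. \tag{12}$$

(i) The root $\gamma$ is a sink for half of the directions, and then $1\le N_\gamma\le\nu$ by Lemma 2. For the other half, it is a source and $N_\gamma=0$. Apply (12).

(ii) Let $\gamma'$ and $\gamma''$ be the other roots. There are two separatrices. By Lemma 2, $N_\gamma=2$ exactly when $\gamma'$ and $\gamma''$ are both sources. This means that $e^{2i\theta}$ lies in both of the half circles centered at the directions of $-H'(\gamma')$ and $-H'(\gamma'')$. Since

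$$\frac{H'(\gamma')}{H'(\gamma'')}=-\frac{\gamma'-\gamma}{\gamma''-\gamma},$$

their centers are at angular distance $\pi-\alpha_\gamma$, so their intersection has length $\alpha_\gamma$. The mean of $N_\gamma$ is therefore $1/2+\alpha_\gamma/(2\pi)$, and (12) gives the formula.

(iii) All the numbers $H'(\gamma)$ are real, so $\theta$ is exceptional exactly when $\cos\nu\theta=0$. The other directions form $2\nu$ arcs of length $\pi/\nu$. By Lemma 2 and connectedness, each arc lies in a single $\Theta_\gamma$.

We have $s_{-\theta}=\overline{s_\theta}$. In particular, $s_0$ and $s_\pi$ are real, so the arcs centered at $0$ and $\pi$ belong to the largest and smallest roots, respectively. The remaining arcs form $d-2$ conjugate pairs, and both arcs of a pair belong to the same root. By (i), each of the $d-2$ interior roots receives at least one pair. Hence each receives exactly one. □

Recall that all the basins $A_m(\gamma)$ have the same boundary on the sphere, the Julia set $J_m$ of $\Phi_m$. This set is closed and contains every repelling periodic point ([12], Section 4). By Theorems 1 and 2, every disc in $E$ meets all the basins, and hence meets $J_m$, once $m$ is large. Our last result measures the size of $J_m$.

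**Theorem 3.** *Suppose that conditions (C) hold. There is $C_H>0$ such that, for all sufficiently large $m$,*

$$\dim_{\mathrm H}J_m\ge2-C_H\frac{\ln\ln m}{m}.$$

**Proof.** The set $W=\{e^{i\theta}(\nu t)^{-1/\nu}:0<t<t_\theta\}$ is open, by continuous dependence in (4). Define $\Psi$ on $W$ by $\Psi(e^{i\theta}(\nu t)^{-1/\nu})=s_\theta(t)$. If $m_j\to\infty$ and $\zeta_j\to\zeta\in W$, then Lemmas 1(b) and 4(a) give $\Phi_{m_j}(\zeta_j/\lambda_{m_j})\to\Psi(\zeta)$. Hence

$$\Phi_m(\zeta/\lambda_m)\to\Psi(\zeta)\quad\text{locally uniformly on }W. \tag{13}$$

Thus $\Psi$ is holomorphic. Its derivative does not vanish, since $\dot s_\theta\ne0$.

We claim that every point $x^*\in\mathbb C$ other than a root lies in $\Psi(W)$. Let $f$ be the holomorphic solution of $f'=H(f)$ with $f(0)=x^*$, and let $\rho$ be its radius of convergence. The function $f$ is nonconstant and omits the $d\ge2$ roots, so $\rho<\infty$ by Picard's theorem. Let $\rho e^{i\varphi}$ be a singular point of $f$. Then $f\to\infty$ along the radius to that point, since otherwise the local existence theorem would continue $f$ across it. Hence $t\mapsto f((\rho-t)e^{i\varphi})$ solves $\dot y=-e^{i\varphi}H(y)$ and comes from $\infty$. It is a separatrix through $x^*$, which proves the claim.

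Choose $x^*\in E$ with $g'(x^*)\ne0$, and $\omega^*$ with $\Psi(e^{\omega^*})=x^*$. Let $U$ be a disc about $\omega^*$, of radius less than one, such that $F(\omega)=\Psi(e^\omega)$ is defined and injective near $\overline U$. Let $D$ be a disc about $x^*$ such that $\overline D\subset F(U)$, and such that (10) holds and $g$ is injective near $\overline D$. For $n\ge1$ and large $m$, estimate (6) with $w=e^\omega/\lambda_m$ gives

$$F_{m,n}(\omega):=\Phi_m^n(e^{\omega+n\ell_m})=\Phi_m\!\left(\frac{e^\omega+O(\lambda_m)}{\lambda_m}\right).$$

By (13), $F_{m,n}\to F$ uniformly near $\overline U$ and uniformly in $n$. Also, $d^{-m}\psi_m\to g$ uniformly near $\overline D$. The theorems of Hurwitz and Rouché give the following facts for large $m$, with constants independent of $m$ and $n$.

- The map $F_{m,n}$ is injective on $U$, its image contains $\overline D$, and $|F_{m,n}'|\asymp1$.
- The map $\psi_m$ is injective on $D$, with $|\psi_m'|\asymp d^m$ and $\operatorname{Re}\psi_m\asymp d^m$. Its image contains a disc of radius $\asymp d^m$.

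Consequently, $\psi_m(D)$ contains $L_m\asymp d^{2m}/\ell_m$ disjoint discs of the form $U+n\ell_m+2\pi ij$, where $n\ge1$ and $j$ are integers. For each of them, define

$$\phi_{n,j}(x)=\psi_m^{-1}\big(F_{m,n}^{-1}(x)+n\ell_m+2\pi ij\big),\qquad x\in\overline D.$$

These maps send $\overline D$ to disjoint subsets of $D$, and $\Phi_m^{n+1}\circ\phi_{n,j}$ is the identity. The derivative bounds and the convexity of $D$ and $U$ give constants $c_1,c_2>0$ such that

$$c_1d^{-m}|x-x'|\le|\phi_{n,j}(x)-\phi_{n,j}(x')|\le c_2d^{-m}|x-x'|.$$

For large $m$, the maps are contractions. Let $\Lambda_m$ be their attractor. The fixed points of their finite compositions are dense in $\Lambda_m$ and are repelling periodic points of $\Phi_m$. Hence $\Lambda_m\subset J_m$.

The attractor of $L$ contractions with disjoint images and a common lower Lipschitz constant $c\in(0,1)$ has Hausdorff dimension at least $\ln L/\ln(1/c)$ ([16], Proposition 9.7). Therefore

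$$\dim_{\mathrm H}J_m\ge\frac{2m\ln d-\ln\ell_m+O(1)}{m\ln d+O(1)}=2-O\!\left(\frac{\ln\ln m}m\right).\qquad\square$$

## 3. Applications

We apply the results to some specific equations. All the fractions below are exact limits.

**Example 1.** Let $H(x)=x^2-1$. Then

$$y_1=\frac{x^2+1}{2x},\qquad z_2=\frac{(x^2-1)^2}{8x^3},\qquad M=\frac{y_2}x.$$

For $0<|x|\le1/3$, we have $|z_2|\ge8/(81|x|^3)\ge8/3$ and $|y_1|\le\frac58|z_2|$. It follows that $|M|\ge19$, $|b|>25$ and $|y_3|>200$. Each later substep at least doubles the modulus, so this punctured disc lies in $E$.

By Theorem 2, $p_1=p_{-1}=1/2$. Newton's method converges to $1$ from every point of the half disc $S=\{|x|<1/3,\ \operatorname{Re}x>0\}$. Scheme (2) converges to $-1$ from a fraction of $S$ that tends to one half. The basin boundary is a line for Newton's method, whereas its dimension tends to two for scheme (2).

**Example 2.** Parts (ii) and (iii) of Theorem 2 give Table 1. For real roots, the fractions do not depend on the spacing.

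**Table 1.** Limiting fractions for Example 2.

| Roots of $H$ | Values of $p_\gamma$, in the same order |
|---|---|
| $1,\ e^{2\pi i/3},\ e^{4\pi i/3}$ | $1/3,\ 1/3,\ 1/3$ |
| $0,\ 1,\ i$ | $3/8,\ 5/16,\ 5/16$ |
| $0,\ 1,\ i\sqrt3$ | $3/8,\ 1/3,\ 7/24$ |
| $0,\ 1,\ 1000$ | $1/4,\ 1/2,\ 1/4$ |
| $1,\ 2,\ 3,\ 4,\ 5$ | $1/8,\ 1/4,\ 1/4,\ 1/4,\ 1/8$ |

**Example 3.** Let $H(x)=x^d-x$. Here $H'(0)=-1$, while $H'(\gamma)=d-1$ at every other root. Whenever $0$ is a sink of (4), it is the only one, so (12) gives $p_0=1/2$. The other $d-1$ roots share the remaining half, and by Theorem 2(i) each receives $1/(2d-2)$. Thus both bounds in Theorem 2(i) are attained in every degree.

**Example 4.** The proofs use scheme (2) only through (3) and Lemma 1. Both also hold, by the same arguments, for $m$ Newton steps with a frozen derivative, where $b=1/H'$ and $\beta=1/d$. Hence Theorems 1–3 hold for that scheme, with its own escape set and the same numbers $p_\gamma$.

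For $H(x)=x^2-1$, the substitution $w=(x-y)/(2x)$ turns its substeps into the orbit of $0$ under $w\mapsto w^2+(1-x^{-2})/4$. Its escape set therefore consists of the $x\ne0$ for which $(1-x^{-2})/4$ lies outside the Mandelbrot set.

## 4. Conclusions

For a complex polynomial of degree at least two with simple roots, we have determined the limiting distribution of the basins of scheme (2) on the set where its substeps tend to infinity. For large $m$, the scheme converges from most points of any disc in this set, but only after a number of iterations that grows exponentially with $m$. The distribution of the root found is asymptotically independent of the disc and is given by the separatrices of the fields (4). The dimension of the basin boundary tends to two.

If the substeps from $x_0$ converge to a root, then the scheme finds that root for all large $m$, by Lemma 1(a). We have not treated starting points whose substeps remain bounded without converging to a root, polynomials with multiple roots, or general systems. The rate of convergence in Theorem 1 is also left open.

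## References

1. Ahmad, F.; Tohidi, E.; Ullah, M.Z.; Carrasco, J.A. Higher order multi-step Jarratt-like method for solving systems of nonlinear equations: Application to PDEs and ODEs. *Comput. Math. Appl.* **2015**, *70*, 624–636.
2. Argyros, I.K.; Argyros, C.; Argyros, M.; Ceballos, J.; González, D. Extended multi-step Jarratt-like schemes of high order for equations and systems. *Mathematics* **2022**, *10*, 3603.
3. Varona, J.L. Graphic and numerical comparison between iterative methods. *Math. Intell.* **2002**, *24*, 37–46.
4. Amat, S.; Busquier, S.; Plaza, S. Dynamics of the King and Jarratt iterations. *Aequationes Math.* **2005**, *69*, 212–223.
5. Pal, S. Relaxed Newton's method as a family of root-finding methods: Dynamics and convergence. *arXiv* **2026**, arXiv:2603.11591.
6. Nayak, T.; Phogat, P. Chebyshev's method applied to polynomials with rotational symmetry. *arXiv* **2026**, arXiv:2609.02884.
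7. Hubbard, J.; Schleicher, D.; Sutherland, S. How to find all roots of complex polynomials by Newton's method. *Invent. Math.* **2001**, *146*, 1–33.
8. Shub, M.; Tischler, D.; Williams, R.F. The Newtonian graph of a complex polynomial. *SIAM J. Math. Anal.* **1988**, *19*, 246–256.
9. Douady, A.; Estrada, F.; Sentenac, P. Champs de vecteurs polynomiaux sur $\mathbb C$. Unpublished manuscript, 2005.
10. Branner, B.; Dias, K. Classification of complex polynomial vector fields in one complex variable. *J. Differ. Equ. Appl.* **2010**, *16*, 463–517.
11. Buff, X.; Tan, L. Dynamical convergence and polynomial vector fields. *J. Differ. Geom.* **2007**, *77*, 1–41.
12. Milnor, J. *Dynamics in One Complex Variable*, 3rd ed.; Princeton University Press: Princeton, NJ, USA, 2006.
13. Shishikura, M. The Hausdorff dimension of the boundary of the Mandelbrot set and Julia sets. *Ann. Math.* **1998**, *147*, 225–267.
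14. Palis, J.; de Melo, W. *Geometric Theory of Dynamical Systems: An Introduction*; Springer: New York, NY, USA, 1982.
15. Kuipers, L.; Niederreiter, H. *Uniform Distribution of Sequences*; Wiley: New York, NY, USA, 1974.
16. Falconer, K. *Fractal Geometry: Mathematical Foundations and Applications*, 2nd ed.; Wiley: Chichester, UK, 2003.
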